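# On the Hardness of Learning Three-Node Neural Networks with Generic Analytic Ramp Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

NP-hardness of *loading* a fixed architecture does not exclude learning algorithms that enlarge the architecture. We show that a fixed three-node network can be hard to learn whatever hypotheses are allowed, even when its activation is bounded, monotone and definable in an o-minimal structure.

Our activations are obtained from the saturated linear function by replacing its linear piece with an increasing entire function, called a *ramp*. Assume that learning with errors (LWE) is hard for polynomial-size circuits. Then the following holds for all ramps outside a meager set: a fixed feedforward architecture with binary inputs and a threshold output is learnable in polynomial time, under arbitrary distributions, if and only if at most one of its nodes reads the input. Under a slightly stronger LWE assumption, the same holds for an explicit ramp arbitrarily close to the linear one. Under that assumption, a 13-node network is also hard for an explicit analytic sigmoid arbitrarily close to tanh.

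Without any assumption, we prove superpolynomial statistical query lower bounds for these networks. We also show that the VC dimension of a three-node network with a ramp activation and real weights, although finite, can exceed any prescribed function of the input dimension infinitely often. The threshold, the saturated linear function and the standard sigmoid themselves are not covered.

## 1 Introduction

A feedforward neural network is an acyclic system of nodes, each of which computes

$$y=\sigma\Big(\sum_i a_iu_i+b\Big)$$

from external inputs and from the outputs of earlier nodes. In this paper the graph and the activation $\sigma$ are fixed, and only the number $N$ of external inputs grows. An unknown network labels random examples, and the learner must predict the labels of new ones.

There are three possible obstacles to this task.

The first is a lack of information. Macintyre and Sontag [18] showed that the VC dimension is finite when the activation is definable in an o-minimal structure; see also [16]. We call such activations *tame*. Bounds polynomial in the number of weights are known for piecewise polynomial activations [10] and for Pfaffian ones [13].

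The second is the difficulty of *loading*, that is, of fitting the examples with the given architecture. Blum and Rivest [4] proved loading NP-complete for three threshold nodes. DasGupta, Siegelmann and Sontag [7] proved the same when the two hidden nodes use the saturated linear activation $\pi$. They pointed out that such theorems do not constrain incremental methods, which change the architecture. They also asked what happens with more layers, and which activations make training intractable.

The third obstacle, which is our subject, is that prediction may be hard *for every kind of hypothesis*. This would stop the incremental methods as well.

The results of this kind that we know of fall into two groups. In the first group the number of nodes is unbounded. Klivans and Sherstov [15] use polynomially many threshold nodes. Later work brings the number down to slowly growing functions of $N$ under various assumptions [6, 22, 23], and in [6] to any unbounded function. In the second group the activation oscillates infinitely often, as for the periodic neuron of Song, Zadik and Bruna [20]. Tameness forbids such oscillation. It likewise excludes Sontag's sigmoid of infinite capacity [21].

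One might therefore hope that every fixed architecture with a tame activation can be learned in polynomial time with a sufficiently rich hypothesis. We show that this is false, assuming the hardness of LWE. An explicit counterexample is the three-node architecture of [7], with the linear piece of the activation replaced by

$$f^*(u)=u+\eta\sum_{i\ge1}\frac{T_{m_i}(u)}{m_i!},\qquad -1\le u\le 1. \tag{1}$$

Here $T_m$ is the Chebyshev polynomial of degree $m$, the odd integers $m_i$ grow rapidly, and $\eta>0$ is as small as we please. To our knowledge this is the first representation-independent hardness result for a fixed feedforward architecture with a tame activation.

In the sense of Baire category, almost all entire ramps behave like $f^*$. For these ramps we determine exactly which fixed architectures, of any depth, are learnable.

The idea is as follows. Let $P$ be a partial sum of (1), of degree $d$, and let $u$ be an affine function of $\ell$ bits. If the examples list all products of $d$ bits, then $P(u)$ is *affine* in the example. One node computes $f^*(u)$ and a second supplies $P(u)$. Their difference is dominated by the next term of the series, which near the origin is essentially a sine wave. The dimension has grown only from $\ell$ to $\ell^d$, while the number of available oscillations is enormously larger than $d$. A sine wave suffices to decrypt Regev's cryptosystem [19].

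Several ingredients are borrowed. Gwoździewicz, Kurdyka and Parusiński [11] constructed tame analytic curves that meet algebraic curves of low degree in very many points; see also [2]. Our series with long gaps is a construction of the same Liouville type. The passage from decryption to hardness of learning is due to Kearns and Valiant [14]. Klivans and Sherstov [15] applied it to Regev's system, using products of bits as inputs. The use of a periodic function for this purpose appears in [20]. What we add is the cancellation of the initial part of the series by a single node, which keeps the architecture fixed.

The results have two limitations. Our activations are not those used in practice, and the question for threshold nodes, for $\pi$ and for the standard sigmoid remains open. Also, the lower bounds are purely asymptotic, and the cryptographic ones are obtained on a sparse infinite set of input dimensions.

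The paper is arranged as follows.

- Section 2 defines the architectures and activations, and treats the learnable architectures.
- Section 3 proves the classification, the statistical query bound and the bound on the VC dimension.
- Section 4 gives a hard architecture whose activation is analytic on the whole line.
- Section 5 lists open problems.

We first review the cryptographic assumption and the learning model.

### 1.1 Learning with errors

The parameters are a constant $c$, integers $q=q(n)$ with $5\le q\le n^c$ for large $n$, the number

$$r=(n+1)\lceil\log_2q\rceil+2n,$$

and a distribution $\chi$ on the integers of absolute value at most $q/(24r)$. Let $A\in\mathbb Z_q^{r\times n}$ and $s\in\mathbb Z_q^n$ be uniform, and let $e\sim\chi^r$. A circuit *breaks LWE in dimension $n$* if its acceptance probabilities on $(A,As+e)$ and on a uniform pair $(A,b)$ differ by at least $1/2$.

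We say that **LWE is $T(n)$-hard** if there is a choice of parameters with the following property. For every constant $C$ and all sufficiently large $n$, no circuit of size $T(n)^C$ breaks LWE in dimension $n$.

We use $T(n)=n$, which is the usual nonuniform assumption, and $T(n)=n^{\log^*n}$. For suitable parameters, Regev [19] gave a quantum reduction to LWE from approximating worst-case lattice problems within polynomial factors.

### 1.2 Probabilistic learnability

A *$B$-bit weight* is a dyadic rational with at most $B$ binary digits. An architecture is *learnable* if there is an algorithm with the following guarantee, for every target network with $B$-bit weights and every distribution on $\{0,1\}^N$. Given $N,B,\epsilon,\delta$ and random labeled examples, it runs in time polynomial in $N,B,1/\epsilon,1/\delta$. With probability at least $1-\delta$, it outputs a Boolean circuit of error at most $\epsilon$.

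The architecture is *weakly learnable* if, for some polynomial $p$, an algorithm running in time $p(N+B)$ achieves error at most $1/2-1/p(N+B)$ with probability at least $3/4$.

Since the hypothesis is an arbitrary circuit, these definitions cover all architecture-changing methods whose output can be evaluated in polynomial time. A fixed architecture has only $2^{O(NB)}$ targets, so polynomially many examples always suffice [5]. Any failure of learnability is therefore computational.

A *statistical query* algorithm sees, in place of examples, expectations of $[-1,1]$-valued functions of a labeled example, up to a given tolerance. We use the following fact [3]. If a class contains $D$ pairwise uncorrelated functions under some distribution, then reaching error $1/4$ with tolerance at least $D^{-1/3}$ requires $\Omega(D^{1/3})$ queries.

## 2 Preliminaries and previous works

### 2.1 Feedforward architectures

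An *architecture* $\mathcal A$ is a fixed directed acyclic graph with a unique sink, together with a set of *reading nodes*. Each reading node is connected to all $N$ inputs, and the other nodes are connected to none.

The *net input* of a node is an affine function of the values it receives. Its coefficients, including the constant term, are the weights. Hidden nodes apply $\sigma$ to their net input. The sink applies the threshold function $\mathcal H$, which is $1$ on positive numbers and $0$ otherwise.

The *2 $\sigma$-node architecture* of [7] consists of two hidden reading nodes and the sink. The *2-cascade architecture*, studied for threshold nodes in [17], has one hidden node, and both this node and the sink read the input.

For $x\in\{0,1\}^\ell$, let $x^{\otimes d}\in\{0,1\}^{\ell^d}$ be the list of all products $x_{j_1}\cdots x_{j_d}$. On the cube, every polynomial in $x$ of degree at most $d$ is an affine function of $x^{\otimes d}$. If the polynomial is bounded by $K$ on the cube, the coefficients can be taken to be at most $2^dK$ in absolute value. Indeed, each coefficient of its multilinear expansion is an alternating sum of at most $2^d$ of its values.

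### 2.2 Ramp activations

A *ramp* is an entire function $f$, real on the real axis, with $f(0)=0$ and $f'>0$ on $[-1,1]$. It defines the activation

$$\sigma_f(u)=\begin{cases}f(-1)&u<-1,\\ f(u)&-1\le u\le1,\\ f(1)&u>1.\end{cases}$$

For $f(u)=u$ this is $\pi$, up to affine changes that the weights can absorb.

Give the ramps the topology of uniform convergence on compact subsets of $\mathbb C$. They form an open subset of a complete metric space, so Baire's theorem applies. A set of ramps is *comeager* if it contains a countable intersection of dense open sets. Such a set is dense, and its complement is called *meager*.

To specify (1), put $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, so that $\log^*\mathrm{tow}(j)=j$. Let

$$m_1=5,\qquad m_{i+1}=\mathrm{tow}(m_i)+1,$$

and fix a rational $\eta\in(0,1]$.

The bound $|T_m(z)|\le(2|z|+1)^m$ shows that $f^*$ is entire. On $[-1,1]$ we have $|T_m|\le1$ and $|T_m'|\le m^2$. Since the $m_i$ are odd and $\sum m_i^2/m_i!<1/4$, the function $f^*$ is a ramp. On $[-1,1]$ it can be computed to $p$ bits in time polynomial in $p$, because only terms of degree $O(p)$ matter.

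All activations in this paper are definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and the restricted analytic functions. This structure is o-minimal [9]. We need one consequence [8]: in a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

### 2.3 Architectures with one reading node

The following is a routine consequence of tameness.

**Theorem 2.1** *For every ramp $f$, every architecture with activation $\sigma_f$ and at most one reading node is learnable.*

**Proof.** The output depends on the input only through one affine function $u$. The set of values of $u$ that give output $1$ belongs to a definable family, whose parameters are the finitely many remaining weights. It therefore has at most $k$ components, where $k$ depends only on $\mathcal A$ and $f$.

Along the finitely many values that $u$ takes on the cube, the label thus changes at most $2k$ times. Placing a root between the two values at each change gives a polynomial in $u$ of degree at most $2k$ whose sign is the label.

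The target is consequently a halfspace in the $N^{O(k)}$ monomials of degree at most $2k$. Linear programming finds a consistent halfspace, and polynomially many examples suffice for it to generalize [5]. □

## 3 The Learning Problem for Architectures with Two Reading Nodes

The main theorem states that Theorem 2.1 cannot be extended to any further architecture.

**Theorem 3.1** *Let $\mathcal A$ range over the architectures with at least two reading nodes.*

**(a)** *If LWE is $n^{\log^*n}$-hard, then no such $\mathcal A$ with activation $\sigma_{f^*}$ is weakly learnable.*

**(b)** *If LWE is $n$-hard, then for a comeager set of ramps $f$, no such $\mathcal A$ with activation $\sigma_f$ is weakly learnable.*

**(c)** *Without any assumption, the following holds for $f^*$ and for a comeager set of ramps. For every such $\mathcal A$ and infinitely many $N$, the networks with $N$ binary inputs and $N$-bit weights compute $2^{N^{\Omega(1/\log^*N)}}$ functions that are pairwise uncorrelated under some distribution. In particular, $\mathcal A$ cannot be learned with polynomially many statistical queries of inverse polynomial tolerance.*

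Together with Theorem 2.1, this gives the classification.

**Corollary 3.1** *For the activations in (a) and (b), under the respective assumptions, an architecture is learnable if and only if it has at most one reading node. In particular, the 2 $\sigma$-node and 2-cascade architectures are not learnable.*

The proof has five steps.

1. Any two reading nodes can compare $f(u)$ with $v$, for affine $u$ and $v$ [subsection 3.1].
2. A gap in the series for $f$ turns this comparison into a sine wave [subsection 3.2].
3. Networks that emulate sine waves are hard to learn [subsection 3.3].
4. The ramp $f^*$ has long gaps, and so does a generic ramp [subsection 3.4].
5. These facts are combined [subsection 3.5].

Subsection 3.6 applies the first step to the VC dimension.

### 3.1 Comparing two affine functions

**Lemma 3.1** *Let $\mathcal A$ have at least two reading nodes, let $f$ be a ramp, and let $K>0$. There are constants $\delta_0,C_0>0$ with the following property. For all affine functions $u,v$ of the input and all $0<\delta\le\delta_0$, there are weights such that the net input $z$ of the sink satisfies*

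$$|z-\delta(f(u)-v)|\le C_0\delta^2$$

*on every input with $|u|\le1$ and $|v|\le K$. The weights between nodes are $O(1)$. Each remaining weight is zero or a bounded multiple of a coefficient of $u$ or $v$.*

**Proof.** Choose reading nodes $a$ and $b$, with $a$ before $b$ in a topological order. Then $a$ is hidden.

Give weight $0$ to the edges entering $a$ from other nodes, a common weight $w$ to the edges leaving $a$, and weight $1$ to all other edges between nodes. Let the net input of $a$ be $u$. Let the external inputs and the constant term contribute $y_2$ to the net input of $b$. Set all remaining weights to zero.

Put $y_1=wf(u)$. Then $z=Z(y_1,y_2)$ for a function $Z$ that depends only on $\mathcal A$ and $f$. When $y_1=y_2=0$, all nodes other than $a$ have net input $0$. Hence $Z$ is analytic near the origin, and

$$Z(y_1,y_2)=\alpha y_1+\beta y_2+O(y_1^2+y_2^2).$$

By the chain rule, $\alpha$ and $\beta$ are sums of powers of $f'(0)$, taken over the paths to the sink from $a$ and from $b$ respectively. Both sums are nonempty, so $\alpha,\beta>0$. Take $w=\delta/\alpha$ and $y_2=-\delta v/\beta$. □

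### 3.2 Gaps and sine waves

**Definition 3.1** Let $m$ be odd and $d\ge1$. A ramp $f$ has a *$(d,m)$-gap* if there are a real polynomial $P$ of degree at most $d$ and a number $\varepsilon\in[2^{-m^2},1]$ such that

$$\max_{[-1,1]}|f-P-\varepsilon T_m|<\varepsilon/8.$$

**Definition 3.2** An architecture with a given activation *emulates sines with parameters $(d,m)$* if the following holds for every $\ell\ge1$ and every affine function $\theta$ with $|\theta|\le\sqrt m$ on $\{0,1\}^\ell$. There is a network with $N=\ell^d$ inputs and $(m^3+d\ell)$-bit weights whose output on $x^{\otimes d}$ is $\mathcal H(\sin\theta(x))$ whenever $|\sin\theta(x)|\ge1/2$.

**Lemma 3.2** *Let $\mathcal A$ have at least two reading nodes and let $f$ be a ramp. There is $m_0$ such that, if $f$ has a $(d,m)$-gap with $m\ge m_0$, then $\mathcal A$ with activation $\sigma_f$ emulates sines with parameters $(d,m)$.*

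**Proof.** Let $\kappa=(-1)^{(m-1)/2}$. As $m$ is odd, $T_m(\kappa y)=\sin(m\arcsin y)$ on $[-1,1]$. Put

$$u(x)=\kappa\,\theta(x)/m,\qquad v(x)=P(u(x)).$$

Both are affine in $x^{\otimes d}$. We have $|u|\le m^{-1/2}$, and $|v|\le K:=\max_{[-1,1]}|f|+2$.

Since $|\arcsin y-y|\le|y|^3$, for $m\ge64$ we get

$$|T_m(u)-\sin\theta|\le|\theta|^3/m^2\le m^{-1/2}\le1/8 .$$

The gap condition then gives

$$|f(u)-v-\varepsilon\sin\theta|\le\varepsilon/4 .$$

Apply Lemma 3.1 with $\delta=\varepsilon\min\{\delta_0,1/(8C_0)\}$. This yields

$$|z/\delta-\varepsilon\sin\theta|\le3\varepsilon/8.$$

Whenever $|\sin\theta|\ge1/2$, the net input $z$ therefore has the sign of $\sin\theta$, and

$$|z|\ge\delta\varepsilon/8=\Omega(2^{-2m^2}). \tag{2}$$

It remains to round the weights. The activation is bounded and Lipschitz, the graph is fixed, and the weights between nodes are $O(1)$. So changing each weight by at most $2^{-p}$ changes $z$ by $O(N2^{-p})$. By (2), some $p=2m^2+\log_2N+O(1)$ keeps this change below $|z|/2$.

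By subsection 2.1, all weights are $O(2^d)$. Each rounded weight thus has at most

$$2m^2+d(1+\log_2\ell)+O(1)$$

digits, which is at most $m^3+d\ell$ for large $m$. All implied constants depend only on $\mathcal A$ and $f$. □

### 3.3 Networks that emulate sines are hard to learn

Fix the LWE parameters, and write

$$n(m)=\lfloor m^{1/(2c+3)}\rfloor .$$

**Lemma 3.3** *Suppose that an architecture with a given activation is weakly learnable. Then there is a constant $C$ with the following property. If the architecture emulates sines with parameters $(d,m)$, where $m\ge C$ and $d\le\log_2n(m)$, then a circuit of size $n^{Cd}$ breaks LWE in dimension $n=n(m)$.*

**Proof.** Given a pair $(A,b)$, we generate labeled examples by Regev's encryption. Choose $y\in\{0,1\}$ and $\xi\in\{0,1\}^r$ uniformly, and put

$$a=\xi^TA\bmod q,\qquad a_0=\big(\xi^Tb+y\lfloor q/2\rfloor\big)\bmod q .$$

Let $x$ consist of the $\ell=(n+1)\lceil\log_2q\rceil$ binary digits of $(a,a_0)$. The example is $(x^{\otimes d},y)$.

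Put $N=\ell^d$ and $B=m^3+d\ell$. Let $S=p(N+B)$, where $p$ is the polynomial of the weak learner. Then $S\le n^{O(d)}$.

The distinguisher runs the learner for at most $S$ steps, and rejects if no circuit is produced. Otherwise it tests the circuit on $100S^2$ fresh examples. It accepts if the observed error is at most $1/2-1/(2S)$. By Hoeffding's inequality, the observed and true errors differ by less than $1/(4S)$ with probability at least $0.99$.

**Case 1: $b=As+e$.** Represent the entries of $s$ in $\{0,\dots,q-1\}$. The integer $t(x)=a_0-\langle a,s\rangle$ is a linear function of $x$, and $|t|\le2(n+1)q^2$ on the whole cube. Put

$$\theta(x)=2\pi t(x)/q-\pi/2 ,$$

where $\pi$ now denotes the usual constant. For large $n$ we have $|\theta|\le30nq\le\sqrt m$.

On the generated examples,

$$t\equiv y\lfloor q/2\rfloor+\xi^Te\pmod q,\qquad|\xi^Te|\le q/24 .$$

So $2\pi t/q$ is within $\pi/12+\pi/q<\pi/3$ of $y\pi$, modulo $2\pi$. It follows that $\sin\theta=-\cos(2\pi t/q)$ exceeds $1/2$ when $y=1$ and is below $-1/2$ when $y=0$.

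By Definition 3.2, one network with $B$-bit weights labels all these examples correctly. The learner's guarantee applies, and the distinguisher accepts with probability at least $0.74$.

**Case 2: $(A,b)$ is uniform.** The maps $\xi\mapsto\xi^T(A\mid b)$ form a universal hash family, because the difference of two distinct binary vectors has an entry $\pm1$. By the leftover hash lemma [12], the statistical distance of $\xi^T(A\mid b)$ from uniform, averaged over $(A,b)$, is at most

$$\tfrac12\sqrt{q^{n+1}/2^r}\le2^{-n}.$$

With probability at least $1-2^{-n/2}$ over $(A,b)$, this distance is at most $2^{-n/2}$. In that event every function of $x$ predicts $y$ with error at least $1/2-2^{-n/2}$.

Since $d\le\log_2n$, we have $2^{-n/2}\le1/(4S)$ for large $n$. The distinguisher therefore accepts with probability at most $0.01+2^{-n/2}$.

The two acceptance probabilities differ by more than $1/2$, and the running time is $n^{O(d)}$. Fixing the random bits gives the circuit. □

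**Lemma 3.4** *Suppose that an architecture emulates sines with parameters $(d,m)$, where $d\ge7$ and $m$ is sufficiently large. Put $\ell=\lfloor\sqrt m/4\rfloor$ and $N=\ell^d$. Then $N\ge m$, and the networks with $N$ inputs and $N$-bit weights compute $2^{N^{1/d}}$ functions that are pairwise uncorrelated under some distribution.*

**Proof.** For $J\subseteq\{1,\dots,\ell\}$, take $\theta(x)=\pi\sum_{j\in J}x_j-\pi/2$. Then $|\theta|\le\sqrt m$ and $|\sin\theta|=1$, and $\mathcal H(\sin\theta)$ is the parity of the bits in $J$.

The $2^\ell$ parities are pairwise uncorrelated for uniform $x$. Hence the corresponding networks are pairwise uncorrelated under the distribution of $x^{\otimes d}$. Finally, $m^3+d\ell\le\ell^d$ for $d\ge7$ and large $m$. □

### 3.4 Ramps with long gaps

**Lemma 3.5** *The following statements hold.*

**(a)** *For all large $i$, the ramp $f^*$ has an $(m_i,m_{i+1})$-gap.*

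**(b)** *For every function $h:\mathbb N\to\mathbb N$, there is a comeager set of ramps, each of which has $(d,m)$-gaps with $m\ge h(d)$ for arbitrarily large $d$.*

**Proof.** (a) Let $P$ be the partial sum of (1) up to index $i$, and let $\varepsilon=\eta/m_{i+1}!$. For large $i$ we have $\varepsilon\ge2^{-m_{i+1}^2}$. The terms after index $i+1$ sum to at most $2\eta/m_{i+2}!<\varepsilon/8$ in absolute value.

(b) Let $U_j$ be the set of ramps having a $(d,m)$-gap with $d\ge j$ and $m\ge h(d)$. It is open, since the inequality in Definition 3.1 is strict.

To see that it is dense, take any nonempty open set of ramps. It contains a polynomial $P$, namely a Taylor polynomial of one of its members. Fix $d\ge\max\{j,\deg P\}$. As $m\to\infty$ through odd values, $T_m/m!$ tends to zero uniformly on compact sets. So for large odd $m\ge h(d)$, the function $P+T_m/m!$ lies both in the given open set and in $U_j$.

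The set $\bigcap_jU_j$ is as required. □

### 3.5 Proof of the main theorem

**Proof of Theorem 3.1.**

(a) By Lemmas 3.5(a) and 3.2, for all large $i$ the architecture emulates sines with parameters $(m_i,m_{i+1})$. Put $n=n(m_{i+1})$. For large $i$ we have $n\ge\mathrm{tow}(m_i-1)$, and hence

$$m_i\le\log^*n+1. \tag{3}$$

By Lemma 3.3, a weak learner would give circuits of size $n^{O(\log^*n)}$ that break LWE in infinitely many dimensions. This contradicts the assumption.

(b) By the assumption, for each $d$ there is $h(d)\ge d$ such that every $m\ge h(d)$ has two properties: $d\le\log_2n(m)$, and no circuit of size $n(m)^{d^2}$ breaks LWE in dimension $n(m)$.

Let $f$ belong to the comeager set that Lemma 3.5(b) provides for this $h$. This set does not depend on $\mathcal A$. Suppose that $\mathcal A$ with activation $\sigma_f$ is weakly learnable, and let $C$ be the constant of Lemma 3.3.

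Choose a $(d,m)$-gap with $d\ge\max\{C,m_0\}$ and $m\ge h(d)$. Lemmas 3.2 and 3.3 give a circuit of size $n(m)^{Cd}\le n(m)^{d^2}$ that breaks LWE in dimension $n(m)$, a contradiction.

(c) Use Lemma 3.5(a), or Lemma 3.5(b) with $h=\mathrm{tow}$. In both cases the architecture emulates sines for arbitrarily large $d$, with $m\ge\mathrm{tow}(d)$. In Lemma 3.4 we then have $d\le\log^*m\le\log^*N$, which gives the stated number of functions. The claim about queries follows from subsection 1.2. □

**Remark 3.1** On the hard examples, every hidden node has its net input in $(-1,1)$. Thus saturation plays no role, and the lower bounds also hold for any activation that agrees with $f$ on $[-1,1]$. By (2), polynomially many bits of precision suffice to evaluate the target on these examples.

**Remark 3.2** Restrict attention to targets and distributions for which no hidden node saturates. If $f$ is a polynomial, the target is then a polynomial threshold function of bounded degree, and linear programming learns it. So, assuming that LWE is $n$-hard, both the easy and the hard ramps are dense for this restricted problem. No condition that is stable under small analytic perturbations can distinguish them.

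### 3.6 The VC dimension

We now allow arbitrary real weights. For each input dimension the VC dimension is finite [18]. However, the polynomial bounds of [10, 13] have no analogue for tame activations in general, even with three nodes.

**Theorem 3.2** *Let $h$ be any function from positive integers to positive integers. For a comeager set of ramps $f$, there are infinitely many $d$ with the following property. Every architecture with at least two reading nodes, activation $\sigma_f$ and real weights shatters $2^{h(d)}$ points of $[0,1]^d$. It also shatters $2^{h(d)}$ points of $\{0,1\}^N$, where $N=h(d)^d$.*

**Proof.** Write $M=2^{h(d)}$. Say that $f$ is *$d$-rich* if there is a polynomial $P$ of degree at most $d$ with the following property. For every $\tau:\{0,\dots,M-1\}\to\{-1,1\}$, some arithmetic progression $u_0,\dots,u_{M-1}$ in $(0,1]$ satisfies

$$\tau(t)\big(f(u_t)-P(u_t)\big)>0\quad\text{for all }t. \tag{4}$$

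The set $V_j$ of ramps that are $d$-rich for some $d\ge j$ is open. To prove it dense, start from a polynomial ramp $P$ and fix $d\ge\max\{j,\deg P\}$. Divide the points $k/(M2^M)$, $1\le k\le M2^M$, into $2^M$ consecutive blocks of length $M$. By interpolation, choose a polynomial $R$ with $R(0)=0$ that takes each possible sequence of values $\pm1$ on one of the blocks. For small $\varepsilon>0$, the function $P+\varepsilon R$ is a $d$-rich ramp close to $P$. Hence $\bigcap_jV_j$ is comeager.

Let $f$ be $d$-rich. Both $u_t$ and $P(u_t)$ are polynomials in $t$ of degree at most $d$. They are therefore affine functions of the point

$$\big(t/M,\ (t/M)^2,\ \dots,\ (t/M)^d\big)\in[0,1]^d .$$

They are also affine functions of $x^{\otimes d}$, where $x\in\{0,1\}^{h(d)}$ is the binary expansion of $t$. In either case, Lemma 3.1 with small enough $\delta$ gives, by (4), a network that realizes $\tau$. □

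## 4 A Hard Architecture with an Analytic Sigmoid

Ramp activations have two corners. With more nodes we can remove them and stay close to the standard sigmoid, which is equivalent to tanh under affine changes. With $\eta$ and $m_i$ as in subsection 2.2, define

$$\rho(u)=\eta\sum_{i\ge1}\frac{\sin(2m_i\arctan u)}{m_i!},\qquad\sigma(u)=\tanh\big(u+\rho(u)\big). \tag{5}$$

Since $|\rho|\le\eta$ and $|\rho'|<1$, this activation is strictly increasing and within $\eta$ of tanh. It is odd and real analytic, and it tends to $\pm1$. It is tame, because $\rho$ is the composition of arctan with an entire function restricted to $[-\pi/2,\pi/2]$.

**Theorem 4.1** *Consider the fully connected layered architecture with activation (5), hidden layers of four and eight nodes, and a threshold output. If LWE is $n^{\log^*n}$-hard, it is not weakly learnable. The conclusion of Theorem 3.1(c) holds for it without any assumption.*

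The proof uses the following replacement for Lemma 3.2.

**Lemma 4.1** *For all large $i$, this architecture emulates sines with parameters $d=2m_i+2$ and $m=m_{i+1}$.*

**Proof.** Let $\rho_i$ be the partial sum of $\rho$ up to index $i$. Put

$$Q(u)=(1+u^2)^{m_i+1},\qquad P(u)=Q(u)\big(1+\rho_i'(u)\big).$$

The function $\cos(2k\arctan u)$ is a polynomial of degree $2k$ divided by $(1+u^2)^k$. Hence $P$ and $Q$ are polynomials of degree at most $d$. From $\sigma'=(1+\rho')(1-\sigma^2)$ we obtain

$$G:=Q\sigma'-P+P\sigma^2=Q\,(1-\sigma^2)\,(\rho'-\rho_i'). \tag{6}$$

**Step 1: the sign of $G$.** Given $\theta$ with $|\theta|\le\sqrt m$, let $u=(\theta-\pi/2)/(2m)$. Then $|u|\le m^{-1/2}$, so $1\le Q(u)\le3$ and $|P(u)|\le6$. The inequality $|\arctan u-u|\le|u|^3/3$ gives

$$|\cos(2m\arctan u)-\sin\theta|\le m^{-1/2}.$$

Put $\varepsilon=2\eta/(m-1)!$. The first term of $(1+u^2)(\rho'-\rho_i')$ is $\varepsilon\cos(2m\arctan u)$, and the later terms sum to at most $\varepsilon/8$ in absolute value. Thus, for large $i$,

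$$\big|(1+u^2)(\rho'-\rho_i')(u)-\varepsilon\sin\theta\big|\le\varepsilon/4 .$$

By (6), whenever $|\sin\theta|\ge1/2$, the number $G(u)$ has the sign of $\sin\theta$ and $|G(u)|=\Omega(\varepsilon)$. Here and below, implied constants depend only on $\sigma$.

**Step 2: the first layer.** Write $\sigma(z)=c_1z+c_3z^3+O(z^5)$ near zero. Then $c_1>0$. Also $c_3<0$, since the cubic coefficients of tanh and of every term of $\rho$ are negative.

For small $\delta>0$, let the first layer compute

$$\sigma(u),\qquad\sigma(u+\delta),\qquad\sigma(\delta P(u)),\qquad\sigma(\delta Q(u)).$$

All four net inputs are affine in $x^{\otimes d}$. Linear combinations of these outputs, with coefficients $O(1/\delta)$, give the four bounded quantities

$$X=\sigma(u),\qquad Y=\sigma'(u),\qquad P=P(u),\qquad Q=Q(u)$$

with error $O(\delta)$.

**Step 3: the second layer.** We have $G=QY-P+PX^2$, and

$$24\,QY=(Q+Y+1)^3-(Q+Y-1)^3-(Q-Y+1)^3+(Q-Y-1)^3,$$

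$$6\,PX^2=(P+X)^3+(P-X)^3-2P^3 .$$

Consequently

$$G=L_0+\sum_{j=1}^7\gamma_jL_j^3+O(\delta),$$

where the $\gamma_j$ are constants and the $L_j$ are affine functions of the first layer that take bounded values. For bounded $z$,

$$z^3=\frac{\sigma(\delta z)-c_1\delta z}{c_3\delta^3}+O(\delta^2).$$

Use seven nodes for the values $\sigma(\delta L_j)$. The remaining affine terms add up to one affine function $L$ with $|L|=O(\delta^{-2})$. The eighth node supplies it through

$$L=\frac{\sigma(\delta^4L)}{c_1\delta^4}+O(\delta^2).$$

The sink can thus be given the net input $G+O(\delta)$. Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon$. Whenever $|\sin\theta|\ge1/2$, this net input has the sign of $\sin\theta$ and absolute value $\Omega(\varepsilon)$.

**Step 4: rounding.** The weights of the first layer are $O(2^d)$, and all others are at most $\varepsilon^{-O(1)}$ in absolute value. Changing each weight by at most $2^{-p}$ changes the net input of the sink by at most $N\varepsilon^{-O(1)}2^{-p}$. Since $\log(1/\varepsilon)=O(m\log m)$, weights with

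$$O(m\log m)+d(1+\log_2\ell)\le m^3+d\ell$$

digits suffice for large $i$. □

**Proof of Theorem 4.1.** Let $d$ and $m$ be as in Lemma 4.1, and put $n=n(m)$. By (3), $d\le2\log^*n+4$ for large $i$. Lemma 3.3 therefore turns a weak learner into circuits of size $n^{O(\log^*n)}$ that break LWE in infinitely many dimensions. Lemma 3.4 gives the second claim, since $d\le2\log^*N+2$. □

## 5 Conclusion and Open Problems

Under LWE, a fixed size and a monotone, tame activation do not make a network learnable, even for algorithms that are free to change the architecture. For generic ramps, two reading nodes already make learning intractable, and further layers do not help. Several questions remain.

- Is the three-node network learnable with threshold nodes, with the saturated linear activation, or with the standard sigmoid? For an intersection of two halfspaces, Alman, Patel and Servedio [1] achieve time $2^{\tilde O(\sqrt N)}$. Our method needs far more than $d$ sign changes along polynomial curves of degree $d$. Rolle's theorem allows only $O(d)$ for these three networks, so a different idea is required.
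- Is there a fixed tame architecture whose learning requires time $2^{N^{\Omega(1)}}$ under a standard assumption? Our reductions cannot give this, because the degree $d$ tends to infinity.
- Our notion of genericity is topological. What is the complexity of learning when the Taylor coefficients of the ramp are chosen at random?
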